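# Limits to the reinforcement of Ordered Weighted Average formulations over the unit cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández, Pozo and Puerto model an Ordered Weighted Average of $p$ objectives with $O(p^2)$ constraints on variables that assign objectives to positions. They reinforce the model with facets, valid inequalities and tests that eliminate assignments. This paper determines how far such reinforcement can go when the outcomes range over the unit cube. Suppose that the non-negative weights sum to one and are at least of order $1/p$ on a constant fraction of the middle half of the positions. For all sufficiently small $\varepsilon\ge0$, the smallest linear relaxation that stays within $\varepsilon$ of the convex hull bound, at every outcome vector and after every elimination of assignments, has $\Theta(p^2\min\{p,1/\varepsilon\})$ inequalities. Arbitrary auxiliary variables are allowed. In the original variables, the convex hull needs coefficients of $\Theta(p^2)$ bits and has $2^{\Theta(p^2)}$ facets. Finally, three of the relaxed domains proposed by those authors have convex hulls with no extended formulation of polynomial size.

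## 1 Introduction

The Ordered Weighted Average (OWA) of Yager (1988) aggregates $p$ objectives by attaching weights to their sorted values. With non-increasing weights it is convex and has a compact linear model (Ogryczak and Śliwiński, 2003). Other weights call for binary variables, usually an assignment of objectives to positions (Galand and Spanjaard, 2012; Blanco et al., 2025). Fernández, Pozo and Puerto (2013), henceforth FPP, study such formulations systematically. They give facets, valid inequalities and elimination tests, and they close by pointing to stronger tests and tighter linear programming (LP) bounds as the next steps.

The limit of any reinforcement by valid inequalities is the convex hull of the domain. When all outcomes share the same bounds, the LP bound of this hull is cheap to obtain at the root node. The convexification of permutation-invariant sets of Kim, Tawarmalani and Richard (2021), combined with the sorting networks of Goemans (2015), gives it with $O(p\log p)$ inequalities. That argument relies on symmetry, which disappears once an elimination test or a branching step forbids some assignments. Asking for the hull bound after such fixings is a form of hereditary sharpness (Jeroslow, 1988).

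We determine the price of this property. For weights with enough mass spread over the middle positions, an additive error $\varepsilon$ below a constant costs $\Theta(p^2\min\{p,1/\varepsilon\})$ inequalities. For these weights, therefore, no formulation of the size used by FPP keeps the hull bound under all eliminations. We also show that a complete list of facets needs coefficients of $\Theta(p^2)$ bits, and that dropping constraints as FPP do can make the hull superpolynomially harder to describe. All results concern outcomes in the unit cube. We know of no earlier superquadratic lower bound for these domains.

The proofs embed the two-way margins of a three-way table in the OWA domain. Eriksson et al. (2006) found $2^{\Omega(n)}$ facets of the cone of such margins for $n\times n\times n$ tables, and the inequalities of our Lemma 3 are related to those facets. De Loera and Onn (2006) proved that three-way transportation polytopes are universal, with polynomial overhead. Our tight coefficient bound needs a construction that occupies a constant fraction of the margins. For the size bound we test a non-negative factorization against a linear functional, following Yannakakis (1991) and Rothvoss (2017). Here, however, the factorization is controlled only at the solutions that survive elimination, and Lemma 4 deals with this difficulty.

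Section 2 defines the domain and the loss of a relaxation. Section 3 gives the formulations, and Section 4 the matching lower bound. Section 5 studies facets, Section 6 treats the relaxed domains, and Section 7 concludes.

## 2 The OWA domain and its relaxations

Let $P=\{1,\dots,p\}$ and $\omega\in\mathbb R^p_+$, and put $W_k=\omega_1+\dots+\omega_k$, with $W_0=0$. The OWA problem minimizes $\sum_j\omega_jy_{(j)}$ over the outcomes $y=Cx$, $x\in Q$, where $y_{(1)}\ge\dots\ge y_{(p)}$. We scale the outcomes to $[0,1]^p$ and fix $M\ge1$. Formulation $F_0^z$ of FPP minimizes $\omega'\theta$ subject to

$$z\text{ is a permutation matrix},\qquad y_i\le\theta_j+M(1-z_{ij})\quad(i,j\in P),\qquad \theta_1\ge\dots\ge\theta_p .$$

Let $\Omega^z$ be the set of its solutions $(y,z,\theta)$ with $y\in[0,1]^p$, and let $H=\operatorname{conv}\Omega^z$. Write $\pi(i)=j$ when $z_{ij}=1$. The constraints force $\theta\ge0$, so those involving $M$ amount to $y_i\le\theta_{\pi(i)}$.

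For a permutation $\pi$ and $0\le k\le p$, the *basic point* $\xi^{\pi,k}\in\Omega^z$ is given by

$$y_i=[\pi(i)\le k],\qquad z_{ij}=[\pi(i)=j],\qquad \theta_j=[j\le k],$$

where $[\cdot]$ denotes an indicator. It consists of a binary outcome vector, a permutation that sorts it, and its sorted values. Its objective value is $W_k$.

A *relaxation* is a system of linear equations and inequalities in $y$, $z$, an objective variable $t$ and any auxiliary variables. It must imply $0\le y\le1$. For each basic point $\xi^{\pi,k}$, it must have a solution with the same $y$ and $z$ and with $t=W_k$. Its *size* is its number of inequalities. The system may depend on $\omega$ in any way. The LP relaxations of FPP are examples, with any reinforcement that is valid for all correctly sorted outcomes in the cube.

Let $E\subseteq P\times P$ be the set of assignments that have not been eliminated. The *hull bound* is

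$$V_E(y)=\min\{\omega'\theta:\ (y,z,\theta)\in H,\ z_{ij}=0\text{ for }(i,j)\notin E\}.$$

Let $L_E(y)$ be the infimum of $t$ in a relaxation, for the same $y$ and the same fixings. Infeasible problems have value $+\infty$. The relaxation has *loss at most* $\varepsilon$ if

$$L_E(y)\ge V_E(y)-\varepsilon\qquad\text{for all }E\text{ and all }y\in[0,1]^p .$$

When the relaxation is attached to a linear description of $Q$, the LP bound after elimination is the minimum of $L_E(Cx)$ over that description.

## 3 Formulations with one assignment per threshold

We apply the disjunctive construction of Balas (1998) to the index $k$ of the basic points. For $K\subseteq\{0,\dots,p\}$, consider

$$
\begin{aligned}
&\sum_{j}z^k_{ij}=\lambda_k,\qquad \sum_i z^k_{ij}=\lambda_k,\qquad z^k_{ij}\ge0 && i,j\in P,\ k\in K,\\
&\sum_{k\in K}\lambda_k=1,\qquad z=\sum_{k\in K}z^k,\\
&0\le y_i\le\sum_{k\in K}\sum_{j\le k}z^k_{ij} && i\in P.
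\end{aligned}\tag{1}
$$

**Property 1.** *The hull $H$ is the projection of (1), with $K=\{0,\dots,p\}$, together with $\theta_k-\theta_{k+1}\ge\lambda_k$ for $k\in P$, where $\theta_{p+1}=0$.*

*Proof.* Given a point of $\Omega^z$, put $\bar\theta_j=\min\{\theta_j,1\}$, $\bar\theta_0=1$, $\lambda_k=\bar\theta_k-\bar\theta_{k+1}$ and $z^k=\lambda_kz$. The upper bound on $y_i$ becomes $\bar\theta_{\pi(i)}$, and all constraints hold.

Conversely, take a solution of the system. Birkhoff's theorem, applied to each $z^k$, gives a convex combination $(\hat y,z,\hat\theta)$ of basic points such that

$$0\le y\le\hat y,\qquad \theta-\hat\theta\text{ is non-negative and non-increasing}.\tag{2}$$

The set $\Omega^z$, and hence $H$, is preserved by multiplying a coordinate of $y$ by a number in $[0,1]$, and by adding a non-negative non-increasing vector to $\theta$. Thus $(y,z,\theta)\in H$. □

**Remark 1.** By (2), $H$ is unchanged if $y$ is required to be binary. It is therefore the hull of the domain of FPP for $Q=\{0,1\}^p$ and $C$ the identity.

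The *weight* of an interval of positions is the sum of its $\omega_j$. Let $N_\varepsilon$ be the largest number of disjoint intervals of $P$, each of weight greater than $\varepsilon$.

**Property 2.** *For every $\omega\ge0$ and $\varepsilon\ge0$, there is a relaxation with loss at most $\varepsilon$ and size at most $(N_\varepsilon+1)p^2+2p+1$.*

*Proof.* Start with $K=\{p\}$. While possible, add the largest $k$ with $W_{\min K}-W_k>\varepsilon$. Then $|K|\le N_\varepsilon+1$, and every $k$ has some $k'\in K$ with $k'\ge k$ and $W_{k'}\le W_k+\varepsilon$. Take (1) together with

$$t\ge\sum_{k\in K}W_k\lambda_k-\varepsilon .$$

The point $\xi^{\pi,k}$ is represented with $\lambda_{k'}=1$. For any solution, the vector $\theta_j=\sum_{k\in K,\,k\ge j}\lambda_k$ gives a point $(y,z,\theta)\in H$ with $\omega'\theta\le t+\varepsilon$. □

**Example 1.** The Hurwicz weights $(\alpha,0,\dots,0,1-\alpha)$, $0<\alpha<1$, used in the experiments of FPP, have $N_0=2$. The thresholds $K=\{0,p-1,p\}$ give loss zero with $3p^2+2p+1$ inequalities.

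## 4 Elimination tests and the size of relaxations

### 4.1 A family of permutations

Take integers $n,q\ge1$ and $k_1<\dots<k_{q+1}$ with

$$k_1\ge2n+4,\qquad k_{r+1}\ge k_r+5,\qquad k_{q+1}\le p-n.\tag{3}$$

Objectives and positions are both named by elements of $P$. Let $I=\{1,\dots,n\}$, $J=\{n+1,\dots,2n\}$ and $\rho=2n+1$. Let $R=\{1,\dots,q\}$ be a separate index set. For $j\in J$ and $r\in R$ put

$$\bar j=j+p-2n,\qquad \bar a_r=k_r-2,\qquad \bar b_r=k_r-1,\qquad a_r=k_{r+1}-4,\qquad b_r=k_{r+1}-3 .$$

For $r,r'\in R$, $i\in I$ and $j\in J$, let $\pi_{rijr'}$ be the cycle

$$\rho\to a_r\to\bar a_r\to i\to\bar j\to j\to b_{r'}\to\bar b_{r'}\to\rho,$$

where $v\to w$ means that objective $v$ takes position $w$. All other objectives are fixed.

Let $E_0$ consist of the arcs of these cycles and the loops $(v,v)$, $v\ne\rho$. The arcs avoiding $\rho$ form an acyclic graph, and $\rho$ must move. Hence the $\pi_{rijr'}$ are the only permutations contained in $E_0$.

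Consider the basic point with permutation $\pi_{rijr'}$ and threshold $k_h$, $h\in R$. The vector $\Delta=y-\theta$ vanishes at the fixed objectives, and

$$\Delta_{a_r}=[r=h],\qquad \Delta_{b_{r'}}=[r'=h],\qquad \Delta_i=-1,\qquad \Delta_j=-[r'\ge h].\tag{4}$$

For a *triple* $T=(r,i,j)\in R\times I\times J$, let $\xi^T=(y^T,z^T,\theta^T)$ be this point with $r'=h=r$.

### 4.2 Valid inequalities after elimination

A *marking* assigns a value $\mu_v\in\{0,1\}$ to each element of $R$, $I$ and $J$. The elements with value 1 are *marked*.

**Lemma 3.** *Suppose that $W_{a_r}-W_{k_r}\ge12\delta>0$ for all $r\in R$. For every marking there are $E\subseteq E_0$, $c\in\mathbb R^p$ and $\beta\in\mathbb R$ such that:*

1. *$V_E(y)\ge c'y+\beta$ for all $y\in[0,1]^p$.*
2. *If $T=(r,i,j)$ has at most one marked element, then $z^T$ vanishes outside $E$, and*
$$W_{k_r}-c'y^T-\beta=\delta(1-\mu_r-\mu_i-\mu_j).$$

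*Proof.* Obtain $E$ from $E_0$ by deleting each arc $(\bar a_r,i)$, $(i,\bar j)$ or $(j,b_r)$ whose two indices are both marked. Then $\pi_{rijr}$ is contained in $E$ exactly when $\mu_r+\mu_i+\mu_j\le1$. Define the prices

$$c_i=\delta(1-\mu_i),\qquad c_j=\delta(1-\mu_j),\qquad c_{a_r}=\delta(2+\mu_r),\qquad c_{b_r}=2\delta,$$

$$c_{k_1}=W_{k_1},\qquad c_{k_{r+1}}=W_{k_{r+1}}-W_{k_r}-c_{a_r}-c_{b_r}\quad(1\le r<q).$$

All other prices are zero. Then $c\ge0$, and $\beta_0=W_{k_h}-\sum_{v\le k_h}c_v$ does not depend on $h\in R$. Put $\beta=\beta_0-3\delta$.

Fix $\pi=\pi_{rijr'}$ contained in $E$, and let $\Phi(k)=W_k-\sum_{\pi(v)\le k}c_v$. By (4),

$$\Phi(k_h)=\beta_0-\delta\Big((2+\mu_r)[r=h]+2[r'=h]-(1-\mu_i)-(1-\mu_j)[r'\ge h]\Big).$$

If $r=r'=h$, the expression in parentheses is $2+\mu_r+\mu_i+\mu_j\le3$, which proves statement 2. Otherwise one of its two positive terms vanishes, so it is again at most 3. Thus $\Phi(k_h)\ge\beta$.

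If $k<k_1$, then $\Phi(k)\ge\Phi(k_1)$, because objective $k_1$ is fixed and has price $W_{k_1}$.

If $k\ge k_1$, take the largest $h\in R$ with $k_h\le k$. Consider the objectives of positive price placed in positions $k_h+1,\dots,k$. They occupy some of $a_h,b_h,\bar a_{h+1},\bar b_{h+1}$ when $h<q$, and some of $a_q,b_q,\bar j$ when $h=q$. Each has price at most $3\delta$. If there is any, then $k\ge a_h$ and $W_k-W_{k_h}\ge12\delta$. Therefore $\Phi(k)\ge\Phi(k_h)$.

So $\omega'\theta\ge c'y+\beta$ holds at every basic point whose permutation is contained in $E$. Since $\omega,c\ge0$, statement 1 follows from (2). □

### 4.3 The lower bound

Let $C_0=\sum_{\ell\ge1}\ell^3e^{-\ell/8}$.

**Lemma 4.** *Let $g:R\times I\times J\to\mathbb R_+$, and choose a marking uniformly at random. Let $G_0$ and $G_1$ be the sums of $g$ over the triples with no marked element and with exactly one, respectively. Let $g^*$ be the largest value of $g$ on a triple with no marked element, or zero if there is none. Then*

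$$G_0-3G_1\le g^*Z$$

*for a random variable $Z\ge0$ with $\mathbb EZ\le C_0$.*

*Proof.* For $r\in R$, let $w_r$ be the sum of $g(r,i,j)$ over unmarked $i$ and $j$. Order $R$ by non-increasing $w_r$, breaking ties by index. This order is independent of the marks in $R$.

Let $Z_R$ be the largest $\ell$ such that fewer than $\ell/4$ of the first $\ell$ elements are marked, or zero if there is no such $\ell$. Hoeffding's inequality gives $\Pr(Z_R=\ell)\le e^{-\ell/8}$, so $\mathbb EZ_R^3\le C_0$.

Call the elements after the first $Z_R$ *light*. Every initial segment of the order contains at most three times as many unmarked light elements as marked elements. Summation by parts yields

$$\sum_{r\text{ light, unmarked}}w_r\le3\sum_{r\text{ marked}}w_r .$$

The left sum is the total of $g$ over the unmarked triples whose element of $R$ is light. The right sum is the total over the triples whose only marked element is in $R$.

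Repeat the argument for $I$ and $J$, and add. The unmarked triples with some light element contribute at most $3G_1$ to $G_0$. At most $Z=Z_RZ_IZ_J$ unmarked triples remain, and $Z\le(Z_R^3+Z_I^3+Z_J^3)/3$. □

The *middle half* consists of the positions $p/4<j\le3p/4$. Define $N^{\rm mid}_\varepsilon$ like $N_\varepsilon$, using only intervals inside the middle half.

**Proposition 5.** *There is an absolute constant $\kappa>0$ such that, for all $p\ge100$, $\omega\ge0$ and $\varepsilon\ge0$, every relaxation with loss at most $\varepsilon$ has size at least $\kappa p^2N^{\rm mid}_{192\varepsilon}-1$.*

*Proof.* Assume $N=N^{\rm mid}_{192\varepsilon}\ge1$, and list the corresponding intervals $A_1,\dots,A_N$ from left to right. Let $12\delta$ be their least weight, so that $\delta>16\varepsilon$. Put

$$n=\lfloor p/10\rfloor,\qquad q=\lceil N/5\rceil,\qquad k_r=\min A_{5r-4}-1\ \ (r\le q),\qquad k_{q+1}=\max A_{5q-4}+4 .$$

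Then (3) holds, and $A_{5r-4}\subseteq\{k_r+1,\dots,a_r\}$. Hence Lemma 3 applies.

Consider a relaxation of size $m$ and loss at most $\varepsilon$. For each triple $T$, fix a solution representing $\xi^T$. Let $g_\ell(T)\ge0$ be its slack in inequality $\ell$, and put $g_0(T)=1$. These functions do not depend on any marking.

Given a marking $\mu$, take $E,c,\beta$ from Lemma 3. The inequality $t-c'y-\beta+\varepsilon\ge0$ holds at all solutions of the relaxation with $z=0$ outside $E$. Farkas' lemma gives multipliers $\alpha_\ell(\mu)\ge0$ with

$$
\sum_{\ell=0}^m\alpha_\ell(\mu)g_\ell(T)=
\begin{cases}\delta+\varepsilon&\text{if $T$ has no marked element,}\\ \varepsilon&\text{if $T$ has exactly one.}\end{cases}\tag{5}
$$

If there is no triple of either kind, take zero multipliers.

Sum (5) over the triples of the first kind, and subtract three times its sum over those of the second kind. For a uniformly random marking, the right side has expectation

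$$qn^2\,\frac{(\delta+\varepsilon)-9\varepsilon}{8}\ge\frac{qn^2\delta}{16}.$$

On the left side, (5) gives $\alpha_\ell(\mu)g_\ell^*\le\delta+\varepsilon\le17\delta/16$. By Lemma 4, each $\ell$ contributes at most $17\delta C_0/16$ in expectation. Therefore $m+1\ge qn^2/(17C_0)$. □

**Proposition 6.** *Fix $\gamma>0$. Suppose that $\omega\ge0$ sums to one, and that at least $\gamma p$ positions of the middle half have weight at least $\gamma/p$. For $0\le\varepsilon\le\gamma^2/400$, the least size of a relaxation with loss at most $\varepsilon$ is*

$$\Theta\big(p^2\min\{p,1/\varepsilon\}\big),$$

*where $1/0=\infty$ and the constants depend only on $\gamma$. Moreover, the smallest extended formulation of $H$ has $\Theta(p^3)$ inequalities.*

*Proof.* The upper bound follows from Property 2, since $N_\varepsilon\le\min\{p,1/\varepsilon\}$.

For the lower bound, split the positions of the hypothesis, in order, into groups of $\lfloor192\varepsilon p/\gamma\rfloor+1$. For large $p$ there are $\Omega(\min\{p,1/\varepsilon\})$ complete groups. Each spans an interval of weight greater than $192\varepsilon$, so Proposition 5 applies.

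Finally, an extended formulation of $H$, together with $t=\sum_j\theta_j/p$, has loss zero for equal weights. It therefore has $\Omega(p^3)$ inequalities, and Property 1 attains this order. □

**Example 2.** For large $p$, the hypothesis holds with $\gamma=1/5$ for the Gini weights $\omega_j=(2(p-j)+1)/p^2$, for the interquartile mean, and for the mean of the $\lfloor p/2\rfloor$ largest outcomes.

## 5 Facets of the convex hull

We now describe $H$ without auxiliary variables. Take $q=n$ and $k_r=2n+5r-1$ in Section 4.1, which is possible when $p\ge8n+4$. View the triples as the triangles of the complete tripartite graph with sides $R,I,J$. A function on triangles is *additive* if it is the sum of three edge weights, for some weighting $w$ of the edges.

**Lemma 7.** *The convex hull of the points $\xi^T$ is a face of $H$. The restrictions of affine functions to these points are exactly the additive functions.*

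*Proof.* By (2), the inequality $\sum_iy_i\le\sum_j\theta_j$ is valid, and its face is the hull of the basic points. Impose $z=0$ outside $E_0$, and $\theta_k=\theta_{k+1}$ for $k\in P\setminus\{k_1,\dots,k_q\}$. By (4), the inequality $\sum_r(\Delta_{a_r}+\Delta_{b_r})\le2$ is valid on the resulting face. Among its basic points, it is tight exactly at the $\xi^T$.

Each coordinate of $\xi^{(r,i,j)}$ depends on at most two of $r,i,j$. Conversely, the coordinates $z_{\bar a_ri}$, $z_{i\bar j}$ and $z_{jb_r}$ are the indicators of the edges. □

A *square* $S=(a,a';b,b')$ consists of two vertices on one side and two on another. For an additive $f$, put

$$\partial_Sf=w(ab)-w(ab')-w(a'b)+w(a'b').$$

This equals an alternating sum of $f$ over four triangles with a common third vertex. In particular, it depends only on $f$.

The next lemma doubles this quantity by a von Staudt type construction. Let $\Gamma$ be the complete tripartite graph on $\{o_1,o_2,o_3\}$, $\{u_0,\dots,u_4\}$ and $\{v_0,\dots,v_4\}$. Its *input* is the square $S^{\rm in}=(o_1,o_2;u_0,u_1)$. Its *outputs* are $S^\eta=(o_1,o_2;v_\eta,v_0)$, for $\eta\in\{1,2\}$.

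**Lemma 8.** *There is an additive $f_\Gamma\ge0$ on $\Gamma$ with $\partial_{S^{\rm in}}f_\Gamma=1$, such that every additive $g$ vanishing at the zeros of $f_\Gamma$ satisfies $\partial_{S^\eta}g=\eta\,\partial_{S^{\rm in}}g$ for $\eta=1,2$.*

*Proof.* Let $\varphi_0,\dots,\varphi_4$ be $(0,0,0)$, $(1,0,0)$, $(2,0,0)$, $(1,1,0)$, $(2,1,0)$, and define

$$f_\Gamma(o_k,u_a,v_b)=\max_\ell(\varphi_a-\varphi_b)_\ell-(\varphi_a-\varphi_b)_k .$$

Write $g(o_k,u_a,v_b)=d_{ab}-(\chi_a-\tilde\chi_b)_k$, with $\chi_a,\tilde\chi_b\in\mathbb R^3$. The zeros with $a=b$ show that $\chi_a-\tilde\chi_a$ is a multiple of $(1,1,1)$. After a common translation and a change of $d$, we may assume that $\tilde\chi_a=\chi_a$, that $\chi_0=0$, and that all third coordinates vanish.

Suppose that coordinates $k$ and $\ell$ of $\varphi_a-\varphi_b$ agree. Their common value is the maximum or the minimum of the three coordinates. So $f_\Gamma$ vanishes at both $o_k$ and $o_\ell$, either with $(u_a,v_b)$ or with $(u_b,v_a)$. Hence coordinates $k$ and $\ell$ of $\chi_a-\chi_b$ agree as well.

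We apply this to successive pairs $(a,b)$:

- $(1,0)$ gives $\chi_1=(\tau,0,0)$ for some $\tau$.
- $(3,1)$ and $(3,0)$ give $\chi_3=(\tau,\tau,0)$.
- $(4,3)$ and $(4,1)$ give $\chi_4=(2\tau,\tau,0)$.
- $(2,0)$ and $(4,2)$ give $\chi_2=(2\tau,0,0)$.

Thus $\partial_{S^{\rm in}}g=\tau$ and $\partial_{S^\eta}g=\eta\tau$. For $g=f_\Gamma$ we have $\tau=1$. □

We next chain quadratically many copies of $\Gamma$.

**Lemma 9.** *Let $\nu\ge2$ and $n=15(3\nu+1)$. The graph $K_{n,n,n}$ has squares $S_0,\dots,S_N$, with $N\ge\nu^2$, that have the following property. For every $\eta\in\{1,2\}^N$ there is an additive $f\ge0$ with $\partial_{S_0}f=1$, such that every additive $g$ vanishing at the zeros of $f$ satisfies*

$$\partial_{S_t}g=\eta_t\,\partial_{S_{t-1}}g,\qquad t=1,\dots,N.\tag{6}$$

*Proof.* Split each side into classes of 15 vertices, numbered $0,\dots,3\nu$. A *cell* $(r,i,j)$ consists of one class from each side. Its three pairs of classes are its *lines*. Each triangle belongs to a cell and each edge to a line. The function

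$$\psi(r,i,j)=(j-i-r)(j-i-r-1)$$

is non-negative on integers. Being quadratic, it defines an additive function on triangles.

*A path of cells.* Encode a cell with $\psi=0$ as $\langle r,i,e\rangle$, where $e=j-i-r\in\{0,1\}$. A line belongs to at most two such cells, which we call adjacent. All adjacencies join $\langle r,i,1\rangle$ to $\langle r,i,0\rangle$, $\langle r,i+1,0\rangle$ or $\langle r+1,i,0\rangle$.

Among these cells, keep those with $r\le2\nu$ and $i<\nu$, requiring also that $i=\nu-1$ if $r\equiv1\pmod4$ and that $i=0$ if $r\equiv3\pmod4$. The kept cells with a given $r$ form a path, and consecutive levels are joined by exactly one adjacency. So the kept cells form a tree.

Let $B_1,\dots,B_N$ be a path in this tree from $\langle0,0,0\rangle$ to level $2\nu$. It crosses each even level $r<2\nu$ between $i=0$ and $i=\nu-1$, so $N\ge\nu^2$. Non-consecutive cells of the path share no line.

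Every other cell with $\psi=0$ has a line belonging to no $B_t$. For a cell that was not kept, this is its line $(r,i)$. A kept cell has such a line because it is adjacent to at most one cell of the path.

*Placing the copies.* Let $\ell_t$ be the common line of $B_t$ and $B_{t+1}$. Choose also a line $\ell_0\ne\ell_1$ of $B_1$, a line $\ell_N\ne\ell_{N-1}$ of $B_N$, and a square $S_0$ in $\ell_0$.

Given $S_{t-1}$, choose a complete tripartite graph $\Gamma_t\supseteq S_{t-1}$ inside $B_t$. Give it three vertices in the class common to $\ell_{t-1}$ and $\ell_t$, and five in each other class. Require its vertices outside $S_{t-1}$ to avoid $\Gamma_{t-1}$ and $\Gamma_{t-2}$, which is possible with 15 vertices per class. Then choose a square $S_t\subseteq\Gamma_t$ in $\ell_t$, with the same two vertices as $S_{t-1}$ in the common class.

Consecutive copies share exactly the edges of one square, and other pairs of copies share no edge. Also, every vertex common to $\Gamma_{t-1}$ and $\Gamma_{t+1}$ lies in $\Gamma_t$.

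Consider a triangle with $\psi=0$ whose edges all belong to copies. Its cell must be some $B_t$. Its edge outside $\ell_{t-1}$ and $\ell_t$ belongs to $\Gamma_t$. The opposite vertex lies in $\Gamma_t$ or in both $\Gamma_{t-1}$ and $\Gamma_{t+1}$. In either case the whole triangle lies in $\Gamma_t$.

*Choosing the weights.* Given $\eta$, identify $\Gamma_t$ with $\Gamma$ so that $S_{t-1}$ is the input and $S_t$ is the output $S^{\eta_t}$. The signs of $\partial$ can be matched by exchanging the labels $u_0,u_1$ or $v_0,v_{\eta_t}$. Weight the edges of $\Gamma_t$ so as to represent $\eta_1\cdots\eta_{t-1}f_\Gamma$. By Lemma 8, consecutive copies give the same value of $\partial$ on their common square.

Within one copy, we may add a constant to the edges from a vertex to one side and subtract it from the edges from that vertex to the other side. This changes no triangle weight. Two weightings of a square with the same $\partial$ differ by such changes at its vertices. Adjusting the copies in order, we therefore obtain one consistent weighting. Give all remaining edges weight zero.

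Finally, add a large multiple of $\psi$ and a large multiple of the number of edges of the triangle that lie in no copy. The resulting additive function $f$ equals $\eta_1\cdots\eta_{t-1}f_\Gamma$ on $\Gamma_t$, and it is positive on all triangles outside the copies. Lemma 8 gives (6). □

**Proposition 10.** *The least $D$ such that every facet of $H$ can be written with integer coefficients of absolute value at most $D$ is $2^{\Theta(p^2)}$. The number of facets of $H$ is also $2^{\Theta(p^2)}$.*

*Proof.* *Lower bounds.* Apply Lemma 9 with the largest $\nu$ for which $8n+4\le p$, so that $N=\Omega(p^2)$. Fix $\eta$ and its function $f$.

By Lemma 7 and Farkas' lemma, $f$ is a non-negative combination of the constant 1 and the slacks of facets of $H$, evaluated at the points $\xi^T$. Since $\partial_{S_0}f=1$, some facet slack $g$ with a positive multiplier has $\partial_{S_0}g\ne0$. This slack is additive and vanishes at the zeros of $f$, so it satisfies (6). A facet determines its slack on $H$ up to a positive factor, and therefore determines $\eta$. This gives $2^N$ facets.

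Now take $\eta=(2,\dots,2)$, and write the facet with integer coefficients in any way. Then $\partial_{S_0}g$ is a non-zero integer, so $|\partial_{S_N}g|\ge2^N$. This number is an alternating sum of values at four binary points with $p^2+2p$ coordinates. Hence some coefficient has absolute value at least $2^N/(2p^2+4p)$.

*Upper bounds.* We use a counting argument of the kind applied to the metric cone by Graham, Yao and Yao (1980) and by Cizma and Linial (2025). With slack variables, Property 1 takes the form

$$H=\{\xi:\ \Lambda\xi+b\in\operatorname{cone}(A)\},$$

where $A$, $\Lambda$ and $b$ have entries $0,\pm1$ and $O(p^2)$ rows. The $p+1$ columns of $A$ for the $\lambda_k$ have at most $2p+2$ non-zero entries each. All other columns have at most four. Every facet of $H$ is defined by a facet inequality of this cone.

In each facet of the cone, take a maximal linearly independent set of columns. Their sum lies in the relative interior of the facet and so determines it. The sum is an integer vector whose dimension and $\ell_1$-norm are $O(p^2)$, and there are $2^{O(p^2)}$ such vectors. By Cramer's rule, the facet has a normal vector whose non-zero entries are, up to sign, minors of $A$. Hadamard's inequality bounds these by $2^{O(p^2)}$. □

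## 6 Relaxed domains and summary

FPP derive further formulations by dropping constraints. For $Q=\{0,1\}^p$ and $C$ the identity, three of their domains are as follows, with $y$, $z$ and $s$ binary and $i,j\in P$:

$$
\begin{aligned}
\Omega^z_{R2}&:\quad \textstyle\sum_iz_{ij}=1, && y_i\le\theta_j+M\big(1-\textstyle\sum_{k\ge j}z_{ik}\big),\\
\Omega^s_{R2}&:\quad \textstyle\sum_is_{ij}=j-1, && y_i\le\theta_j+Ms_{ij},\\
\Omega^s_{R3}&:\quad \textstyle\sum_is_{ij}\le j-1, && y_i\le\theta_j+Ms_{ij}.
\end{aligned}
$$

We use Theorem 1 of Göös, Jain and Watson (2018) and the remark following it: there is a family of bounded-degree graphs on $n$ vertices whose stable set polytopes need $2^{\Omega(n/\log n)}$ inequalities in any extended formulation.

**Proposition 11.** *For infinitely many $p$, extended formulations of $\operatorname{conv}\Omega^s_{R2}$ and $\operatorname{conv}\Omega^s_{R3}$ need $2^{\Omega(p/\log p)}$ inequalities. For infinitely many $p$, those of $\operatorname{conv}\Omega^z_{R2}$ need $2^{\Omega(\sqrt p/\log p)}$.*

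*Proof.* Take a graph of that family, and number its edges $e=1,\dots,m$, where $m=O(n)$. It suffices to find a face that projects onto its stable set polytope.

For the $s$ domains, let $p=n+m$ and identify the first $n$ objectives with the vertices. Associate edge $e=ab$ with position $j=n+e$. Fix $s_{ij}=1$ for the other $n-2$ vertices and for $e$ of the last $m$ objectives. Fix $s_{ij}=0$ for the rest of the last $m$. Also fix $\theta_j=0$; the inequality $\theta_j\ge0$ is valid because some $s_{ij}$ vanishes. On this face $s_{aj}+s_{bj}\le1$, and hence $y_a+y_b\le1$. Conversely, every stable set extends to a point of the face with the last $m$ outcomes equal to zero.

For $\Omega^z_{R2}$, let $p=2n+m(m+1)$ and fix $y=0$. Give each vertex $a$ two objectives, $a$ and $a^*$, and one of the last $n$ positions. Allow that position to hold only $a$ or $a^*$, and let $x_a$ indicate the first choice.

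Process the edges in order, using the next free positions in decreasing order. For $e=ab$, force positions to hold $a$ or $b^*$ until each of these has exactly $e$ forced occurrences. Let $j$ be the last position used, and make the constraint for $(b^*,j)$ tight. This says that no objective occurs more often than $b^*$ in positions $j,\dots,p$. There $b^*$ occurs $e+1-x_b$ times, $a$ occurs $e+x_a$ times, and every other objective occurs at most $e$ times. The condition is therefore equivalent to $x_a+x_b\le1$. At most $m(m+1)$ positions are forced, and the remaining coordinates of $\theta$ can be taken large. So the face projects onto the stable set polytope. □

Table 1 collects the results.

| Object | Number of inequalities |
|---|---|
| Relaxation with loss zero, Hurwicz weights | $O(p^2)$ |
| Relaxation with loss at most $\varepsilon$, under the hypotheses of Proposition 6 | $\Theta(p^2\min\{p,1/\varepsilon\})$ |
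| $H$, with auxiliary variables | $\Theta(p^3)$ |
| $H$, in the original variables | $2^{\Theta(p^2)}$, largest coefficient of $\Theta(p^2)$ bits |
| Hull of $\Omega^z_{R2}$, with auxiliary variables | $2^{\Omega(\sqrt p/\log p)}$ for infinitely many $p$ |
| Hulls of $\Omega^s_{R2}$ and $\Omega^s_{R3}$, with auxiliary variables | $2^{\Omega(p/\log p)}$ for infinitely many $p$ |

Table 1: Sizes for outcomes in the unit cube.

## 7 Conclusions

Over the unit cube, and for weights spread over the middle positions, one assignment matrix per threshold is an optimal way, up to a constant factor, to keep the LP bound tight under elimination. The Hurwicz criterion needs only three such matrices, whereas the Gini weights need cubic size. In the original variables, no families of inequalities with small coefficients can complete the description of the hull.

The size bounds are worst-case statements over outcome vectors and eliminated assignments, and they do not predict running times on a given instance. Two cases remain open. Property 2 and Proposition 5 do not match when the positive weights concentrate near the first or last positions. Also, branching only on the variables $s_{ij}$ of FPP confines each objective to an interval of positions, and we do not know whether subcubic size suffices for these more restricted eliminations.
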